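# Global Convergence and Stability of Stochastic Gradient Descent without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for stochastic gradient descent (SGD) on neural networks usually assume that the iterates are bounded, although a training loss often approaches its infimum only at infinity. We remove this assumption for locally Lipschitz, lower bounded objectives that are definable in a polynomially bounded o-minimal structure. This class includes ReLU networks of any depth with the squared or hinge loss. For step sizes $\gamma/k$, we prove that almost every run either explodes or is asymptotic to a non-oscillating curve. Explosion has probability $O(\gamma^2)$ when the noise variance grows at most polynomially. On all other runs, every continuous semialgebraic function of the iterates has a limit in $[-\infty,\infty]$. In particular, the prediction at every input has a limit, even when the parameters diverge. For smooth objectives, we prove further that such a run stays within $O(k^{-1/2+\varepsilon})$ of one exact trajectory of the gradient flow, and the exponent $1/2$ is optimal.

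## 1 Introduction

SGD is used on objectives that have no global smoothness constant, no global bound on the noise, and possibly no minimizer. Patel, Zhang and Tian [1] asked what it does on such problems. They stated that the iterates either converge to a stationary point or diverge. Under a joint growth condition on curvature and noise, they also obtained convergence of the objective values. They left open the behavior of a divergent run, and they did not treat nonsmooth objectives. Three examples show what an answer must account for.

**Example 1: Divergence.** The function $(\theta_1\theta_2-1)^2+\theta_1^2$ has infimum $0$, and its only stationary point has value $1$. A successful run therefore cannot converge. Parameters also diverge in matrix completion [15] and in neural network training [13, 14]. Convergence of the training loss then says little about the predictions at unseen inputs.

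**Example 2: Explosion.** Apply gradient descent to $\theta^4/4$ with steps $\gamma_k=\gamma/(k+1)$. If $\gamma_k\theta_k^2\ge3$, then $|\theta_{k+1}|\ge2|\theta_k|$ and the inequality persists. So stability cannot hold for every initialization and every $\gamma$.

**Example 3: Oscillation.** Smoothness alone does not force a run to converge or diverge. The following discrete version of a classical spiral [23] is proved in Appendix A.

**Proposition 1.** *There is a compactly supported function on $\mathbb R^2$ with Lipschitz gradient for which a run of gradient descent with steps $1/(k+1)$ is bounded and accumulates on a whole circle.*

Thus Theorems 1 and 2 of [1] need a further hypothesis. Their proof excludes infinitely many jumps of a fixed size out of a ball, but it does not exclude exits by many small steps.

> **The Problem.** With no assumption that the iterates are bounded, does SGD on a network settle on a predictor? Does gradient flow describe the run for all time?

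**Contributions.** We answer these questions for tame objectives and steps $\gamma(k+1)^{-b}$, with $b=1$ or $b$ sufficiently close to $1$.

1. Almost every run either explodes or is stable, and explosion is unlikely for small $\gamma$ (Theorem 1). No coercivity, smoothness or joint growth condition is needed.
2. Every stable run is asymptotic to a non-oscillating curve. Its predictions have limits, and a divergent run converges in direction (Theorem 3). This covers backpropagation in deep ReLU networks.
3. For smooth objectives, every stable run follows one exact gradient flow trajectory down to the noise level (Theorem 4). The curvature may be unbounded along the run, and no hyperbolicity is assumed.

**Table 1.** The closest earlier results.

| Setting | Conclusion |
|---|---|
| SGD, bounded iterates | Convergence for smooth Łojasiewicz objectives [2, 3]; stationary limit points for nonsmooth tame objectives [4, 5] |
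| Subgradient method, bounded iterates | Convergence for steps of order $1/k$ [6, 7] |
| Perturbed flows | Shadowing when the error decays faster than an expansion rate of the flow [8] |
| Exact gradient flow, divergent | Limits of the loss [14] and of the direction [12, 13] |
| Exact gradient flow, finer geometry | Limits of secants [9]; non-oscillation [10, 11] |

The recent non-oscillation theorems [10, 11] concern exact trajectories, and we do not use them. They do not transfer directly to SGD, which moves to a new trajectory at every step. Gronwall's inequality cannot control these moves when the curvature grows without bound or the objective is nonsmooth. Our main technical result, Theorem 2, is a form of non-oscillation that survives them.

**Limitations.** We do not cover all Robbins–Monro step sizes, and our lower bound on $b$ is not explicit. Theorems 2–4 exclude unrestricted exponentials, and hence the usual cross-entropy loss. Limits of predictions may be infinite, and we do not claim that the limiting loss is minimal.

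## 2 Stochastic Optimization

We minimize $F(\theta)=\mathbb E[f(\theta,X)]$ over $\mathbb R^p$ using a stochastic gradient $\dot f(\theta,X)$.

Fix an o-minimal structure on the real field [20] that is *polynomially bounded*: every definable function of one variable is $O(t^n)$ at infinity for some $n$. The semialgebraic sets and the globally subanalytic sets are examples.

A *conservative field* for $F$ is a locally bounded set-valued map $\mathcal D$ with closed graph and nonempty values that satisfies the chain rule. That is, along every absolutely continuous curve $x$, at almost every time, $(F\circ x)'=g\cdot x'$ for all $g\in\mathcal D(x)$. Gradients, Clarke subdifferentials of definable functions, and the outputs of backpropagation all fit this notion [5].

**Assumption 1.** $F\ge F_{l.b.}$ for some real $F_{l.b.}$.

**Assumption 2.** $F$ is locally Lipschitz, $\mathcal D$ is a conservative field for $F$, and both are definable.

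**Assumption 3.** $\mathbb E[\dot f(\theta,X)]\in\mathcal D(\theta)$ for every $\theta$.

**Assumption 4.** For some $\alpha\in(0,1]$ and $m\ge1$, $\mathbb E|\dot f(\theta,X)|^{1+\alpha}\le C(1+|\theta|)^m$.

*Remark 1.* These assumptions hold with $\alpha=1$ for mini-batch backpropagation on a finite data set, whenever the layers and the nonnegative loss are locally Lipschitz and semialgebraic. This allows ReLU, max pooling, weight sharing, residual connections, and matrix and tensor factorizations.

By [5, Theorem 4], $\mathbb R^p$ has a finite definable $C^1$ stratification such that $F$ is $C^1$ on each stratum and the following holds. Every element of $\mathcal D(z)$ has the same projection onto the tangent space of the stratum through $z$, namely the gradient of $F$ along that stratum. We write $\nabla F(z)$ for this gradient. If $F$ is $C^1$ and $\mathcal D$ is its gradient, we use a single stratum.

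The last assumption is used only in Theorem 4.

**Assumption 5.** $F$ has a locally Lipschitz Hessian, and $\mathcal D=\{\nabla F\}$.

By polynomial boundedness, we may enlarge $m$ so that $F$, $\mathcal D$ and the Lipschitz constant of $F$ are $O(R^m)$ on the ball of radius $R$. Under Assumption 5, we do the same for the Hessian and its Lipschitz constant.

## 3 Stochastic Gradient Descent

Given any $\theta_0$ and independent copies $X_k$ of $X$, SGD sets
$$\theta_{k+1}=\theta_k-\gamma_k\dot f(\theta_k,X_{k+1}).$$

**Property 1.** $\gamma_k=\gamma(k+1)^{-b}$, with $\gamma>0$ and $1/2<b\le1$.

We assume Property 1 throughout and put $t_k=\sum_{j<k}\gamma_j$. Then $t_k=\gamma\log k+O(1)$ if $b=1$, and $t_k$ is of order $k^{1-b}$ otherwise. So a given negative power of $k$ is smaller than a given negative power of $t_k$ once $b$ is close enough to $1$.

## 4 Global Convergence & Stability

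We first turn a run into a curve that satisfies the energy identity of gradient flow exactly, at the price of small errors in position and value. We then show that every such curve is asymptotically non-oscillating.

### 4.1 Energy Strategy and Stability Analysis

Near a kink, SGD may chatter with large subgradients while the loss barely changes. The next lemma recovers the correct energy balance. Its use of nested neighborhoods of strata follows [6, 7]. The results of this subsection are proved in Appendix D.

**Lemma 1.** *Under Assumption 2, there are $J\ge1$ and $\bar h>0$ with the following property. Let $0<h\le\bar h$. Let $x$ be a Lipschitz curve with $|x|\le1/h$ on an interval of length at most $1/h$. Suppose that, for almost every $t$, $-x'(t)\in\mathcal D(\theta)$ for some $\theta$ with $|\theta-x(t)|\le h^J$. Then there is a measurable $z$ with $|z-x|\le h$ such that, for all $s<t$,*
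$$\Big|x(t)-x(s)+\int_s^t\nabla F(z)\Big|+\Big|F(x(t))-F(x(s))+\int_s^t|\nabla F(z)|^2\Big|\le h.$$

**Theorem 1 (Stability).** *Under Assumptions 1–4, there is $s>0$ such that the following holds for $b\in[1-s,1]$. Let*
$$\mathcal S=\{|\theta_k|=O(\sqrt{t_k})\},\qquad \mathcal E=\{|\theta_k|>k^s\text{ for all large }k\}.$$

1. $\mathbb P[\mathcal S]+\mathbb P[\mathcal E]=1$.
2. $\mathbb P[\mathcal E]\le C\gamma^{1+\alpha}$, *where $C$ may depend on $\theta_0$ but not on $\gamma$.*
3. *Almost surely on $\mathcal S$, $F(\theta_k)$ has a finite limit.*

*Remark 2.* Suppose $F$ is $C^1$ and the local Hölder constant of its gradient grows polynomially. Then Lemma 1 is immediate with $z=x$, so Theorem 1 holds without definability. It therefore applies to both neural network examples of [1].

**Definition 1.** Let $N\ge2$ and $\delta(t)=t^{-N}$. A *pseudo-trajectory of order $N$* consists of locally Lipschitz functions $x(t)\in\mathbb R^p$, $c(t)\in\mathbb R$ and a measurable $z(t)\in\mathbb R^p$, defined for large $t$, such that almost everywhere
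$$x'=-\nabla F(z),\qquad c'=-|\nabla F(z)|^2,$$
$$|x-z|+|c-F(z)|\le\delta^{10},\qquad |x|,\ |c|,\ |\nabla F(z)|\le1/\delta.\tag{1}$$

**Lemma 2.** *Under Assumptions 1–4, let $N\ge m+2$ and $\varepsilon>0$. If $b$ is close enough to $1$, then the following exist almost surely on $\mathcal S$.*

1. *A piecewise linear curve $\bar x$ such that, on $(t_k,t_{k+1})$ for large $k$, $-\bar x'\in\mathcal D(\theta_k)$ and $|\bar x-\theta_k|=O(k^{-\alpha/(1+\alpha)+\varepsilon})$.*
2. *A pseudo-trajectory of order $N$ with $|x-\bar x|=O(t^{-N})$ and $\int^\infty|\nabla F(z)|^2<\infty$.*

### 4.2 Hardy Field Strategy and Global Convergence Analysis

In this paper, a *Hardy field* is a set of $C^1$ germs at $t=+\infty$ that contains $t$ and is closed under differentiation and under composition with definable functions. Each of its elements is eventually monotone, and so has a limit in $[-\infty,\infty]$. Appendix B fixes one such field $H$, with a suitable maximality property.

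**Theorem 2 (Capture Theorem).** *Under Assumption 2, for every pseudo-trajectory of order $N$ there is $a\in H^p$ with $|x(t)-a(t)|=O(t^{-N})$.*

The proof, in Appendix C, has three steps.

1. In any moving ball whose center and radius lie in $H$, the rescaled curve has finite length. This adapts the talweg and control function arguments of [9, 17, 18].
2. Every approximation of $x$ from $H$ that misses the claimed accuracy can be improved.
3. If the improvements never reach that accuracy, the motion reduces to a definable differential equation with an almost symmetric linearization. An exact solution of this equation enlarges $H$, which contradicts maximality.

The use of maximal Hardy fields, and the distinction between a missing scale and a missing limit of approximations, come from asymptotic differential algebra [16].

**Theorem 3 (Global Convergence).** *Under Assumptions 1–4, let $N\ge m+2$. There is $b_0<1$ such that, for $b\in[b_0,1]$, almost surely on $\mathcal S$ there is $a\in H^p$ with*
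$$\theta_k=a(t_k)+O(t_k^{-N}).$$
*Moreover, outside a single null subset of $\mathcal S$, the following hold.*

1. *Either $\theta_k$ converges, or $|\theta_k|\to\infty$ and $\theta_k/|\theta_k|$ converges.*
2. *For every $r>0$, $\operatorname{dist}(0,\operatorname{conv}\mathcal D(B(\theta_k,r)))\to0$. In particular, a finite limit $\theta_\infty$ satisfies $0\in\operatorname{conv}\mathcal D(\theta_\infty)$.*
3. *The sequence $\varphi(\theta_k)$ has a limit in $[-\infty,\infty]$ for every definable $\varphi:\mathbb R^p\to\mathbb R$ whose Lipschitz constant on the ball of radius $R$ is $O(R^N)$.*
4. *If $b=1$, the same holds for every continuous definable $\varphi$. If also $F$ is $C^1$ and $\mathcal D=\{\nabla F\}$, then $\nabla F(\theta_k)\to0$.*

*Proof.* Lemma 2 and Theorem 2 supply $a$. The coordinates of $a$ and, when $a\neq0$, of $a/|a|$ lie in $H$. This gives statement 1.

Since $a=O(\sqrt t)$ and $a'$ has a limit, $a'\to0$. So the diameter of $\bar x([t_k,t_k+1])$ tends to zero. The average of $-\bar x'$ over this interval tends to zero, and it eventually lies in $\operatorname{conv}\mathcal D(B(\theta_k,r))$. This gives statement 2.

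For statement 3, $\varphi(a)\in H$ has a limit, and $\varphi(\theta_k)-\varphi(a(t_k))=O(t_k^{-N/2})$.

If $b=1$, an approximation $a$ exists for every integer $N\ge m+2$. Let $\varphi$ be continuous and definable. Let $d(R)$ be the supremum of those $d\le1$ for which $\varphi$ varies by at most $1/R$ between points of $B(0,R)$ at distance at most $d$. This function is positive and definable, so $d(R)\ge R^{-n}$ for some $n$ and all large $R$. Taking $N>n$ gives $\varphi(\theta_k)-\varphi(a(t_k))\to0$, and likewise $\varphi(z)-\varphi(a)\to0$. For $\varphi=|\nabla F|$, the common limit is zero because $\int^\infty|\nabla F(z)|^2<\infty$. ∎

Consider a ReLU network of any depth, trained on finite data with the squared loss and steps $\gamma/(k+1)$. Its output at a fixed input is a continuous semialgebraic function of $\theta$. So, with probability $1-O(\gamma^2)$, the outputs have limits at all inputs simultaneously.

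**Theorem 4 (Shadowing).** *Under Assumptions 1–5, let $\varepsilon>0$. There is $b_0<1$ such that, for $b\in[b_0,1]$, almost surely on $\mathcal S$ there is a solution of $y'=-\nabla F(y)$, defined for large $t$, with*
$$|\theta_k-y(t_k)|=O(k^{-\alpha/(1+\alpha)+\varepsilon}).$$

*Proof.* We may assume $\varepsilon<\alpha/(1+\alpha)$. Take $\bar x$ from Lemma 2 with $\varepsilon/2$, and $a$ from Theorem 3 with $N=m+2$. Put $n(t)=e^{t/\gamma}$ if $b=1$, and $n(t)=t^{1/(1-b)}$ otherwise. Then $n\in H$, and $n(t_k)$ is of order $k$. Let
$$\rho=n^{-\alpha/(1+\alpha)+\varepsilon/2}\,t^{m+2}.$$
Then $|\bar x'+\nabla F(\bar x)|/\rho=O(t^{-2})$. For $b$ close to $1$, we have $\rho=O(t^{-m-2})$ and $t^{m+2}=O(n^{\varepsilon/2})$.

On the ball of radius $\rho$ about $\bar x$, the Hessian therefore differs from $\nabla^2F(a)$ by $O(t^{-2})$. The symmetric matrix $\nabla^2F(a)$ is diagonalized by an orthogonal matrix with entries in $H$. These entries are bounded and monotone, so their derivatives are integrable. Lemma 5, with $\mathcal R=\{\rho\}$, gives a solution $y$ with $y-\bar x=O(\rho)$. ∎

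For $\alpha=b=1$, the exponent $1/2$ cannot be increased. If $F=0$ and the noise is standard Gaussian, all flow trajectories are constant, while $\theta_k-\theta_\infty$ is Gaussian with variance of order $1/k$.

## 5 Conclusion

For tame objectives and nearly harmonic steps, the boundedness assumption can be dropped. Apart from explosion, whose probability is controlled by the step size, divergent runs have limiting directions and limiting predictions. In the smooth case, they share their asymptotics with an exact gradient flow. It remains open here whether the same holds for objectives built from unrestricted exponentials, and how small $b$ can be for a given network.

## A Details for the Counterexample

We prove Proposition 1. Let $\Gamma(s)$, $s\ge0$, parametrize the spiral $r=1+1/\phi$, $\phi\ge2\pi$, by arc length. Put $\gamma_k=1/(k+1)$, $s_0=0$ and $s_{k+1}=s_k+\gamma_ke^{-s_k}$. The increments decrease to zero, and $s_k\to\infty$. Prescribe
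$$\theta_k=\Gamma(s_k),\qquad F_k=e^{-s_k},\qquad g_k=\frac{\theta_k-\theta_{k+1}}{\gamma_k}=-e^{-s_k}\big(\Gamma'(s_k)+O(s_{k+1}-s_k)\big).$$
We claim that
$$|g_j-g_k|\le C|\theta_j-\theta_k|,\qquad |F_j-F_k-g_k\cdot(\theta_j-\theta_k)|\le C|\theta_j-\theta_k|^2.$$
If $0<|s_j-s_k|\le1$, this follows from Taylor's formula and $s_{k+1}-s_k\le|s_j-s_k|$. If $|s_j-s_k|>1$, put $s=\min(s_j,s_k)$. Then $|\theta_j-\theta_k|\ge c(1+s)^{-2}$, while the prescribed values and gradients are $O(e^{-s})$.

Whitney's extension theorem gives a function with Lipschitz gradient that has these values and gradients. Multiply it by a smooth cutoff equal to one on $B(0,2)$. The sequence $\theta_k$ is then a run of gradient descent, and it accumulates on the unit circle. ∎

## B Technical Lemmas

We use the standard monotonicity, cell decomposition, definable choice and dimension theorems [20].

For germs, or for elements of an ordered field containing $\mathbb R$, write $f\preceq g$ if $|f|\le C|g|$ for some real $C$. Write $f\prec g$ if this holds for every real $C>0$. Write $f\asymp g$ if $f\preceq g\preceq f$, and $f\sim g$ if $f-g\prec g$. *Bounded* means $\preceq1$. Put $f^\dagger=f'/f$, and let $L^1$ denote the germs integrable at infinity.

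### B.1 The field $H$

For a Hardy field $H$ and a tuple of germs $y$, let $H\langle y\rangle$ consist of the germs $g(h,y)$, with $g$ definable and $h$ a tuple from $H$. Say that $H$ has *finite type* if each element lies in a Hardy subfield consisting of the definable functions of one finite tuple. The germs of definable functions form such a field. By Zorn's lemma, we fix a **maximal Hardy field $H$ of finite type**.

A tuple from $H$ is eventually inside or eventually outside each definable set, because the indicator of the set along the tuple is a $C^1$ germ. By definable choice, $H$ is an elementary extension of the real structure. Thus a first-order statement with parameters in $H$ holds in $H$ exactly when it holds over $\mathbb R$ for all large $t$. We call this *transfer*, and we regard $H$-definable objects as real objects depending on $t$.

Parameters can always be chosen to form a tuple that lies in no nowhere dense definable set. Hence an $H$-definable function is jointly smooth in $t$ and its arguments, to any prescribed finite order, outside a nowhere dense $H$-definable set.

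Call $y$ *non-oscillating over $H$* if it is eventually inside or eventually outside each $H$-definable set. Transfer then holds for $H\langle y\rangle$ as well.

**Lemma 3.** *If a $C^1$ germ $y$ is non-oscillating over $H$ and solves $y'=W(y)$ with $W$ $H$-definable, then its coordinates lie in $H$. In particular, $H$ is closed under integration and exponentiation, and under logarithms and real powers of positive elements.*

*Proof.* Each tuple $(h,y)$ eventually lies in a cell on which a given definable $g$ is $C^1$. So $g(h,y)$ is $C^1$, and its derivative lies in $H\langle y\rangle$. This is a Hardy field of finite type, so it equals $H$.

If $y'\in H$, then $y-h$ is eventually monotone for each $h\in H$, and so it has constant sign. By o-minimality, $y$ is non-oscillating over $H$. This gives integrals and logarithms. The germ $e^g$ is comparable with every positive $h\in H$ because $g-\log h\in H$, so the same argument applies to it. ∎

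### B.2 Definable functions of one variable

We use the preparation theorem [21, Theorem 2.1]. For a definable $g(v,y)$ with $y$ scalar, there is a finite definable cover of the domain on each member of which
$$g=|y-\vartheta(v)|^q\,A(v)\,U(v,y),\qquad |U-1|<1/2.$$
Here $q$ is real, and $\vartheta$, $A$, $U$ and the power function are definable.

**Lemma 4.** *Let $L$ be an elementary extension of the real structure, and let $g$ be $L$-definable.*

1. *If $g$ has one variable, there are a nonempty finite $Y\subset L$ and a real $C$ with $\operatorname{dist}(y,Y)|g'(y)|\le C|g(y)|$ off $Y$. In a definable family, $Y$ is definable and $C$ is uniform.*
2. *If $g$ has one variable, there is a finite $A\subset L$ with $\operatorname{dist}(g(y),A)\le C|yg'(y)|$ off a finite set.*
3. *If all values of $g$ lie in a proper convex additive subgroup $I$ of $L$, then $|g|$ is bounded by one element of $I$.*

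*Proof.* For part 1, let $Y$ contain the centers $\vartheta$ and the endpoints of the pieces in the preparation theorem. Add points so that $g'$ is continuous, monotone and of constant sign between them. With $d=\operatorname{dist}(y,Y)$, the function $g$ varies by a bounded factor on $[y-d/2,y+d/2]$. Apply the mean value theorem on the half where $|g'|\ge|g'(y)|$.

For part 2, apply part 1 to the inverses of the strictly monotone pieces, and add the values of the constant pieces to $A$.

For part 3, $\sup|g|$ exists in $L$, and some value of $|g|$ is at least half of it. ∎

A *wide cut* in $L$ is a partition of its positive elements into a nonempty lower set and a nonempty upper set, each invariant under multiplication by positive reals. The germs at the cut of $L$-definable functions of $r$ form an elementary extension $L\langle r\rangle$. A statement about $r$ holds there exactly when it holds on some interval $(\rho_1,\rho_2)$ of $L$ around the cut.

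Put $\partial=r\,\partial/\partial r$. For $g\in L\langle r\rangle$,
$$\partial g\preceq g,\qquad g\preceq1\ \Rightarrow\ \partial g\prec1,\qquad g-\kappa\preceq\partial g\ \text{ for some }\kappa\in L.\tag{2}$$
The first and third statements follow from Lemma 4. For the second, every interval around the cut contains intervals $[\rho,\Lambda\rho]$ with $\Lambda$ real and arbitrarily large, so $|\partial g|$ cannot exceed a positive real.

For the element $\kappa$ in (2), either $g=\kappa$ or
$$g-\kappa\asymp hr^q\quad\text{with }h\in L\setminus\{0\},\ q\ne0.\tag{3}$$
Indeed, preparation gives this form, and $q=0$ would give $\partial g\prec h$, contrary to (2).

### B.3 Exact solutions near approximate ones

The next lemma is Levinson's argument [19], arranged to work at many scales at once.

**Lemma 5.** *Let $\mathcal R$ be a nonempty set of positive elements of $H$. Let $y$ be locally Lipschitz, and let $W(t,\cdot)$ be a continuous vector field, $C^1$ in space near $y$. Suppose that $y'-W(y)\in\rho L^1$ for all $\rho\in\mathcal R$. Suppose also that, for some $\rho_0\in\mathcal R$,*
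$$\sup_{|\zeta|\le\rho_0}\big|T\,W_y(y+\zeta)\,T^{-1}-\operatorname{diag}(\mu_i)\big|\in L^1.$$
*Here $T$ is locally Lipschitz, $T$ and $T^{-1}$ are bounded, $T'\in L^1$, and each $\mu_i$ is continuous and eventually comparable with every element of $H$. Then some solution of $\tilde y'=W(\tilde y)$ satisfies $\tilde y-y\preceq\rho$ for all $\rho\in\mathcal R$.*

*Proof.* Keep one element from each $\asymp$-class of $\mathcal R$. Note that $\rho\prec\tilde\rho$ implies $\rho^\dagger<\tilde\rho^\dagger$. Call $i$ stable if $\mu_i\le\rho^\dagger$ for all $\rho\in\mathcal R$. Decrease $\rho_0$ and discard the larger scales, so that every other $i$ satisfies $\mu_i\ge\rho^\dagger$ for all $\rho\in\mathcal R$.

For $\zeta=T(\tilde y-y)$, the equation reads
$$\zeta'=\operatorname{diag}(\mu_i)\zeta+\mathcal N(t,\zeta)+f.$$
Here $f\in\rho L^1$ for all $\rho\in\mathcal R$, $\mathcal N(t,0)=0$, and $\mathcal N$ has an integrable Lipschitz constant on $|\zeta|\le c\rho_0$.

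Let $(\mathcal Gf)_i(t)=\int_{*}^t\exp(\int_s^t\mu_i)f_i(s)\,ds$, where the lower limit is $t_0$ for stable $i$ and $\infty$ otherwise. For each $\rho\in\mathcal R$ and $t_0$ large,
$$\sup_{t\ge t_0}|\mathcal Gf|/\rho\le C\int_{t_0}^\infty|f|/\rho.$$
So $\zeta\mapsto\mathcal G(\mathcal N(\zeta)+f)$ is a contraction of $\{|\zeta|\le c\rho_0\}$ for large $t_0$. Its fixed point defines $\tilde y$.

Now fix $\rho\in\mathcal R$, and write $\mathcal N(t,\zeta(t))=B(t)\zeta(t)$ with $B\in L^1$. Restart $\mathcal G$ at a later time. Then $\zeta=\zeta^0+\mathcal G(B\zeta+f)$, where $\zeta^0$ is a combination of stable homogeneous solutions, so $\zeta^0\preceq\rho$. This linear equation has a unique solution in each of the spaces $\rho L^\infty\subset\rho_0L^\infty$. Hence $\zeta\preceq\rho$. ∎

## C Global Convergence Analysis

Fix a pseudo-trajectory of order $N$. A *state* is any triple $(x,c,z)$ satisfying (1), and we write $G=\nabla F(z)$. The states form an $H$-definable set. An *$L$-state* is a state with coordinates in an elementary extension $L$ of $H$.

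The form $\varpi=dc-G\cdot dx$ vanishes along the pseudo-trajectory. Along any $C^1$ family of states with $z$ in one stratum,
$$\varpi=d(c-F(z))-G\cdot d(x-z).\tag{4}$$

Our method is to prove an inequality for each $L$-state by differentiating its coordinates. Lemma 4(3) makes the inequality uniform, and transfer applies it to the pseudo-trajectory.

### C.1 Length Analysis

Fix $a\in H^p$ with $a\preceq1/\delta$. We use two charts.

**Ball.** Let $L=H$, and take a positive $\rho\in H$ with $\delta\preceq\rho\preceq1/\delta$. Consider the states for which $u=(x-a)/\rho$ lies in a fixed real ball, and put
$$\Phi=\frac{c+a'\cdot(x-a)}{\rho^2}+\frac{\rho^\dagger}2|u|^2.$$

**Shell.** Take a wide cut of $H$ between $\delta$ and $1/\delta$, and let $L=H\langle r\rangle$. Consider the states with $|x-a|=r$, and put
$$u=\frac{x-a}r,\qquad \Phi=\frac{c+a'\cdot(x-a)}{r^2},\qquad \nu=-\frac{(G+a')\cdot u}r.$$
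Statements in $L$ transfer to a shell $\rho_1<r<\rho_2$ around the cut. We write $o(1)$ for an element $\prec1$ of $L$. It is smaller than any prescribed positive real once the shell is narrowed and $t$ is large. We narrow the shell only finitely often.

In both charts, write
$$d\Phi=\Phi_t\,dt+\Phi_r\,d\log r+\Phi_u\cdot du+\Phi_c\,\varpi.$$
The coefficients are definable functions of the state, and $\Phi_c\preceq\delta^{-2}$. In the ball, $\Phi_u=(G+a')/\rho+\rho^\dagger u$ and $\Phi_r=0$. In the shell, $\Phi_u$ is the component of $(G+a')/r$ orthogonal to $u$, and $\Phi_r=-\nu-2\Phi$. Along the pseudo-trajectory,
$$u'=-\Phi_u,\qquad(\log r)'=\nu.$$
Put $\sigma=|\Phi_u|+\delta$.

In the shell, fix a reference speed $\nu_*\in L$ with $\nu_*\preceq\delta^{-4}$, and set
$$D=\partial_t+\nu_*\partial,\qquad\beta=\nu-\nu_*,\qquad\Phi^D=\Phi_t+\nu_*\Phi_r.$$
In the ball, set $D=d/dt$, $\partial=0$, $\beta=0$ and $\Phi^D=\Phi_t$. Define
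$$\mathcal I_D=\{w\in L:|w|\le|Dh|\text{ for some bounded }h\in L\}.$$
This is a convex subgroup containing $H\cap L^1$, and in particular $\delta$. In the ball, it equals $H\cap L^1$.

For bounded $h$ in the shell and $\rho\in H$ near the cut, $(\partial_th)(\rho)=h(\rho)'-\rho^\dagger(\partial h)(\rho)\prec1$. Hence $Dh\preceq\delta^{-4}$ in both charts, and $\mathcal I_D$ is proper. By (1) and (4), the term $\Phi_c\varpi$ contributes $O(\delta^3)$ when $D$ or $\partial$ is applied to an $L$-state. Since $u$ is bounded, every $L$-state satisfies
$$D(\Phi)-\Phi^D\in\sigma\mathcal I_D,\qquad\partial(\Phi)-\Phi_r\prec\sigma.\tag{5}$$
Here $D(\Phi)$ and $\partial(\Phi)$ are derivatives of the value of $\Phi$ at that state, which is an element of $L$.

Let $\Theta$ be a bounded increasing $L$-definable function on an interval of levels, jointly $C^1$ with its parameters. Put $\psi=\Theta(\Phi)$. Let $\psi^D=(D\Theta)(\Phi)+\Theta'\Phi^D$, where $D\Theta$ is taken at a fixed level. By (5) and Lemma 4(3), there is $w\in\mathcal I_D$ with
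$$|\psi^D|\le w(1+\Theta'\sigma).\tag{6}$$
The analogous bound for $\partial$ holds with $o(1)$ in place of $w$.

Consequently, whenever $w\ge\delta$ and $|\beta|\le C_0(\sigma+w)$, the pseudo-trajectory satisfies, almost everywhere,
$$\psi'\le\psi^D+o(1)(1+\Theta'\sigma)(\sigma+w)-\Theta'\sigma(\sigma-2w).\tag{7}$$

**Lemma 6.** *In either chart, the following hold.*

1. *There is a finite $A\subset L$, with elements $\preceq\delta^{-4}$, such that $\operatorname{dist}(\Phi,A)\le C\sigma$ for all states.*
2. *Fix a real $C_0$ and $0\le w_0\in\mathcal I_D$. There is a real $C$ such that $\int(\sigma+w_0)\le C$ over every sufficiently late time interval on which the pseudo-trajectory stays in the chart and $|\beta|\le C_0(\sigma+w_0)$.*

*Proof.* Let $\mu(\lambda)\ge\delta$ be the infimum of $\sigma$ over the states with $\Phi=\lambda$. Choose definably one such state with $\sigma\le2\mu(\lambda)$. At that state, let
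$$\omega(\lambda)=\big(u,\ \delta^{-10}(x-z),\ \delta^{-10}(c-F(z))\big).$$
This vector is bounded. Differentiating $\Phi=\lambda$ and using (4) gives $1\le2\mu(\lambda)|\omega'(\lambda)|_1$ off a finite set. Part 1 follows from Lemma 4(1) and $\Phi\preceq\delta^{-4}$.

Partition the levels into points and open intervals on which the coordinates of $\omega$ are monotone and jointly $C^1$. On each interval, a signed sum $\Psi$ of the coordinates of $2\omega$ is bounded and satisfies $\Psi'\ge1/\mu$.

Choose $w\in\mathcal I_D$ with $w\ge w_0+\delta$ such that (6) holds for all these $\Psi$. By (5), we may also require that any two states on the same level satisfy
$$|\Phi^D-\tilde\Phi^D|\le w(\sigma+\tilde\sigma).\tag{8}$$
Put $\eta=12w$. Refine the partition so that, on each interval, either $\mu>\eta$ or $\mu\le\eta$. Below, $w_1\in\mathcal I_D$ may depend on $\eta$.

*Intervals with $\mu>\eta$.* Take $\Theta=\Psi$. Since $\Theta'\sigma\ge1$ and $\sigma>12w$, (6) and (7) give $\psi'\le-\sigma/2$.

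*Intervals with $\mu\le\eta$.* Here $\Psi'\ge1/\eta$, so the interval has length $O(\eta)$. Thus $\Theta(\lambda)=(\lambda-\lambda_0)/\eta$ is bounded, where $\lambda_0$ is the left endpoint. At the chosen state of each level, (6) gives $|\psi^D|\le3w_1$. By (8), every state then satisfies $|\psi^D|\le3w_1+\sigma/4$. Now (7) gives
$$\psi'\le3w_1+\eta+\frac\sigma2-\frac{\sigma^2}{2\eta}\le-\frac\sigma2+3w_1+2\eta.$$

*Partition points $\lambda_0$.* At almost every time when $\Phi=\lambda_0$, the derivative of $\Phi-\lambda_0$ vanishes. By (5), $0\le\sigma\big(w_1+o(1)(\sigma+w)-\sigma+2w\big)$. Hence $\sigma\le2w_1+5w$.

It remains to integrate these bounds. Fix an interval $I$ of the partition, and normalize its $\Theta$ to have endpoint limits $0$ and $h$. Extend $\psi$ by these values when $\Phi\notin I$. The result is continuous in time because $\Theta$ is increasing.

For real $e>0$, the function $\min\{(\psi-e)^+,(h-2e)^+\}$ is bounded and locally Lipschitz. Its derivative is $\psi'$ where $e<\psi<h-e$, and is at most $|h'|$ almost everywhere else. Integrating and letting $e\to0$ gives
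$$\tfrac12\int_{\{\Phi\in I\}}\sigma\le C+\int(3w_1+2\eta+|h'|).$$
Along the pseudo-trajectory, $h'=Dh+\beta\,\partial h$. Summing over the partition, we obtain
$$\int\sigma\le C+C\int w_2+o(1)\int\sigma,$$
where $w_2=Dh_2\ge w$ for some bounded $h_2\in L$. Finally,
$$\int w_2=\int(h_2'-\beta\,\partial h_2)\le C+o(1)\int(\sigma+w_2).$$
On a compact time interval all these integrals are finite, so the $o(1)$ terms can be absorbed. ∎

### C.2 Scale Analysis

**Lemma 7.** *Let $a\in H^p$ with $a\preceq1/\delta$. If $x-a\not\preceq\delta$, then $(x-a)/\rho$ has a finite nonzero limit for some positive $\rho\in H$.*

*Proof.* Put $r(t)=|x-a|$ and $U=\{\rho\in H:\rho>0,\ r\preceq\rho\}$. By Lemma 6 in the ball, $(x-a)/\rho$ converges for each $\rho\in U$. Suppose that all these limits are zero.

The set $U$ contains $1/\delta$ but not $\delta$, and it is the upper set of a wide cut. We work in the corresponding shell $\rho_1<r<\rho_2$. Eventually $r<\rho_2$.

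*Step 1: finitely many radial speeds.* Let $A_1<\dots<A_n$ be the set from Lemma 6(1). Put $\nu_i=-(2+\partial)A_i$, and let $D_i$ and $\mathcal I_i$ correspond to $\nu_*=\nu_i$. With $\Delta_i=A_{i+1}-A_i$, relations (2) and (5) give, uniformly over the states,
$$\nu-\nu_i\preceq\sigma+|\Phi-A_i|,\qquad\nu_{i+1}-\nu_i\preceq\Delta_i.\tag{9}$$

Call gap $i$ *small* if $\Delta_i\in\mathcal I_i$, and *large* otherwise. For bounded $h$, we have $D_{i+1}h-D_ih\prec\Delta_i$. So $\mathcal I_i=\mathcal I_{i+1}$ across a small gap.

Put $\psi_i=(\Phi-A_i)/\Delta_i$. Where $1/3<\psi_i<2/3$, we have $\sigma\succeq\Delta_i$ and $\nu-\nu_i\preceq\sigma$. If the gap is large, (6) and (7) give $\psi_i'<0$ there.

Choose any real thresholds $\tau_i\in(1/3,2/3)$, and let $j(t)=1+\#\{i:\psi_i>\tau_i\}$. Then $\Phi-A_{j(t)}\preceq\sigma$. During one stay in the shell, $j(t)$ crosses each large gap at most once. So the stay splits into at most $n$ intervals, on each of which $j(t)$ crosses only small gaps. By (9) and Lemma 6(2), each of these intervals satisfies
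$$\int|\nu-\nu_i|\le C,\tag{10}$$
where $i$ is any value that $j$ takes on it. The shell and the constant $C$ do not depend on the thresholds.

*Step 2: the curve cannot stay in the shell.* Otherwise (10) holds on a half-line. Apply (2) and (3) to $\nu_i$, obtaining $\kappa\in H$. Put $E=\exp\int\kappa\in H$ and
$$\tilde r=\frac rE\exp\Big(-\int(\nu-\nu_i)\Big)\asymp\frac rE.$$
Then $(\log\tilde r)'=\nu_i-\kappa$. If this is zero, $r\asymp E$.

Otherwise, $(\tilde r^{-q})'$ has constant sign and is $\asymp|h|E^q\in H$. So $\tilde r^{-q}$ is $\asymp$ to $1$, to $\int^t|h|E^q$, or to $\int_t^\infty|h|E^q$. In every case, $r\asymp\rho$ for some positive $\rho\in H$. Then $\rho\in U$, which contradicts $r\prec\rho$.

*Step 3: the curve cannot leave the shell infinitely often.* Suppose it does, and put $\rho=2\rho_1\notin U$. Then $r/\rho$ crosses every real interval $[\lambda,\Lambda\lambda]\subset(1,\infty)$ in both directions at arbitrarily late times.

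Call gap $i$ *sealed* if it is large and $\Delta_i(\rho)\notin L^1$. For a sealed gap, redefine $\psi_i$ on $r\le\rho$ by
$$\psi_i=\big(\Phi_{\rm ball}-\rho^\dagger/2-A_i(\rho)\big)/\Delta_i(\rho).$$
The two definitions agree on $r=\rho$. By Lemma 6(1) in the ball, $\sigma_{\rm ball}\succeq\Delta_i(\rho)$ whenever $\psi_i$ lies in a suitable real subinterval of $(1/3,2/3)$. There, (6) and (7) again give $\psi_i'<0$.

Choose $\tau_i$ inside that subinterval. At late times, $\psi_i$ cannot cross $\tau_i$ upward, either inside or outside the ball. Hence, at late times with $r>\rho$, the index $j(t)$ lies in one set $B$ of consecutive indices containing no sealed gap.

Put $n_i=\nu_i-\rho^\dagger$. For bounded $h\in L$ and $\tilde\rho\in H$ with $\tilde\rho\asymp\rho$ in the shell,
$$(D_ih)(\tilde\rho)=h(\tilde\rho)'+(\nu_i(\tilde\rho)-\tilde\rho^\dagger)(\partial h)(\tilde\rho),\qquad\tilde\rho^\dagger-\rho^\dagger\in L^1.$$
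We may have narrowed the shell in Step 1 so that $|\partial h|$ is as small as needed for the functions $h$ that witness the small gaps. By (9), each small gap then satisfies, on any fixed annulus $\lambda\rho\le r\le\Lambda\lambda\rho$,
$$|n_{i+1}-n_i|\le w+|n_i|/2\quad\text{for some }w\in H\cap L^1.$$
The same holds if $\Delta_i(\rho)\in L^1$, because $\Delta_i\asymp\Delta_i(\rho)$ on the annulus. So it holds for every gap in $B$.

Fix $\Lambda$ with $\log\Lambda>nC+1$. By o-minimality, we can choose $\lambda$ so that one $n_i$ with $i\in B$ has constant sign on the annulus. If it is nonnegative, then $n_j\ge-C'w$ for all $j\in B$. By (10), a late inward crossing would give $\log\Lambda\le nC+1$, which is false. If it is nonpositive, outward crossings are excluded in the same way. ∎

### C.3 A Reduced Equation

From now on, **suppose that Theorem 2 fails**. Let $\mathcal R$ be the set of positive $\rho\in H$ such that $\rho\preceq1/\delta$ and $x-a\preceq\rho$ for some $a\in H^p$. Every $\rho\in\mathcal R$ satisfies $\rho\succ\delta$.

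Given an approximation $a$, add to it the leading term supplied by Lemma 7, and then apply the lemma again. This shows that every $\rho\in\mathcal R$ admits some $\tilde\rho\prec\rho$ in $\mathcal R$. Fix $a_\rho\in H^p$ with $x-a_\rho\prec\rho$. Below, scales always belong to $\mathcal R$, and "small" refers to its order.

Call a germ *negligible* if it is $\preceq\rho$ for all $\rho\in\mathcal R$. Then $\delta$ is negligible, but $x-a$ is not negligible for any $a\in H^p$.

For an $H$-definable set $S$, compare $\operatorname{dist}(x,S)$ with $\operatorname{dist}(a_\rho,S)\in H$. This shows that $\operatorname{dist}(x,S)$ is either negligible or $\succeq\rho$ for some $\rho$. Choose $S$ of least dimension $d$ for which it is negligible. Then $d\ge1$. After a finite partition, we may assume that $S$ is a graph over an open subset of a coordinate $d$-plane, parametrized by a map $\chi$ with bounded derivative.

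By minimality, $x$ is at distance $\succeq\rho$, for some $\rho$, from the frontier of $S$ and from any given $H$-definable subset of smaller dimension. Lemma 4(1), applied in each coordinate, then bounds the second derivatives of $\chi$ by $O(1/\rho_1)$ at distance $O(\rho_1)$ from $x$, for some $\rho_1\in\mathcal R$. For $\rho\prec\rho_1$, nearest-point projection gives coordinates on $B(a_\rho,\rho)$,
$$x=\chi(y)+E(y)\xi,$$
where $E$ is a definable orthonormal normal frame. These coordinates have bounded derivatives in $x$. Along the pseudo-trajectory, $\xi$ is negligible.

The curve $y(t)$ is at distance $\succeq\rho$, for some $\rho$, from each nowhere dense $H$-definable set. Let $b_\rho\in H^d$ be the $y$-coordinate of $a_\rho$. For small $\rho$, the points $y$ and $b_\rho$ lie on the same side of any given $H$-definable set. Hence $y$ is non-oscillating over $H$, as is every curve at negligible distance from $y$.

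Let $K=H\langle y\rangle$. The derivatives $\partial_t$ and $\partial_j=\partial/\partial y_j$ act on $K$, and we write $\nabla=(\partial_j)_j$. By Lemma 4(1), for $g\in K$,
$$\nabla g\preceq g/\rho\quad\text{for all small }\rho,\tag{11}$$
and this bound holds throughout $B(y,\rho)$. So a nonzero $g$ varies by a factor $\sim1$ on smaller balls. In particular, it is $\sim$ to an element of $H$.

A dot will denote the total time derivative along $y(t)$. With $B_\rho(y)=b_\rho'+\rho^\dagger(y-b_\rho)$, we have, for small $\rho$,
$$\dot g\in L^1\ \text{ for bounded }g\in K,\qquad\xi'-\rho^\dagger\xi\in\rho L^1,\qquad y'-B_\rho(y)\in\rho L^1.\tag{12}$$
To see this, regard $g$, $\xi/\rho$ and $(y-b_\rho)/\rho$ as functions of $u=(x-a_\rho)/\rho$. They are bounded and have bounded gradients. At each $H$-point of the unit ball, their time derivatives at fixed $u$ are therefore integrable. By Lemma 4(3), these derivatives have a common integrable bound. Finally, $u'\in L^1$ by Lemma 6.

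Define $v(t)=\chi_y^{\mathsf T}\dot\chi=\chi_y^{\mathsf T}(\chi_t+\chi_yy')$. The next lemma says that the normal coordinates have no significant effect on this tangential velocity. Its key estimate (15) is an inequality of Verdier's type [22].

**Lemma 8.** *There is $P\in K^d$ such that $P+v\in\rho L^1$ for all $\rho\in\mathcal R$, and $\partial_iP_j-\partial_jP_i\in L^1$ for all $i,j$.*

*Proof.* In this proof, put $\Phi=c+\xi\cdot E^{\mathsf T}\chi_t$. At fixed time, $d\Phi=\Phi_y\cdot dy+\Phi_\xi\cdot d\xi+\varpi$, where
$$\Phi_\xi=E^{\mathsf T}(G+\chi_t),\qquad\Phi_{y_j}=(\chi_j+E_j\xi)\cdot G+\xi\cdot\partial_j(E^{\mathsf T}\chi_t).$$
The subscript $j$ on $\chi$ and $E$ denotes $\partial_j$.

Write $\equiv$ for equality modulo $\rho L^1$. Along the pseudo-trajectory, (12) gives $-G=x'\equiv\dot\chi+\rho^\dagger E\xi$. Differentiating $E^{\mathsf T}\chi_y=0$ gives
$$\partial_j(E^{\mathsf T}\chi_t)=E_j^{\mathsf T}\dot\chi+E^{\mathsf T}\dot\chi_j.$$
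Also $E_j\xi$ is bounded, $(E_j\xi)\cdot(E\xi)=0$, and $\dot\chi_j\in L^1$. Therefore
$$\Phi_\xi\equiv-\rho^\dagger\xi,\qquad\Phi_y\equiv-v.\tag{13}$$

By (12), $v\equiv v_\rho:=\chi_y^{\mathsf T}(\chi_t+\chi_yB_\rho)\in K^d$. Consider the infimum of $|\Phi_\xi+\rho^\dagger\xi|+|\Phi_y+v_\rho|$ over the states above $y$ with $|\xi|\le\rho$. It lies in $K$, and by (13) it lies in $\rho L^1$. Choose a $K$-state within $\delta^2$ of this infimum, with normal coordinate $\xi_\rho$. At that state,
$$|\xi_\rho|\le\rho,\qquad\Phi_\xi+\rho^\dagger\xi_\rho\in\rho L^1,\qquad\Phi_y+v\in\rho L^1.\tag{14}$$

*Case 1: there is a negligible $\eta\in H$, $\eta\ge\delta$, with $\xi_\rho\preceq\eta$ for arbitrarily small $\rho$.* This includes the case $d=p$. On the $K$-states above $y$, put
$$\hat\Phi=\Phi+\eta^\dagger|\xi|^2/2,\qquad s=|\xi||\hat\Phi_\xi|+\delta^3.$$
On each level of $\hat\Phi$, choose a state at which $s$ is at most twice its infimum. Differentiate with respect to the level, using (4) and Lemma 4(1). This gives a finite set $\{A_i\}\subset K$ with $\min_i|\hat\Phi-A_i|\preceq s$.

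For a $K$-state and its nearest $A_i$, apply $\partial_j$ to get
$$\Phi_{y_j}-\partial_jA_i=\partial_j(\hat\Phi-A_i)-\hat\Phi_\xi\cdot\partial_j\xi-\varpi(\partial_j).$$
By (4) and (11), the right side is $\preceq s/\rho$ for some $\rho$. The elements that are $\preceq1/\rho$ for some $\rho\in\mathcal R$ form a proper convex subgroup. So Lemma 4(3) gives one $\rho_0\in\mathcal R$ such that all states satisfy
$$\min_i|\Phi_y-\nabla A_i|\le Cs/\rho_0.\tag{15}$$

At the states (14) with $\xi_\rho\preceq\eta$, we have $s\in\eta\rho L^1$, because $\eta|\eta^\dagger-\rho^\dagger|=\rho|(\eta/\rho)'|\in\rho L^1$. Hence $\nabla A_i+v\in\rho L^1$ for some $i$. One index $i$ works for arbitrarily small $\rho$, and therefore for all $\rho$. Take $P=\nabla A_i$.

*Case 2: there is no such $\eta$.* Consider the wide cut in $K$ between the negligible elements and the others. For small $\rho$, the element $r_\rho=|\xi_\rho|$ lies in any prescribed interval around this cut.

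Extend $\partial_j$ to $K\langle r\rangle$ by holding $r$ fixed. Then (11) remains true. Indeed, near $y$, the exceptional set in Lemma 4(1) lies in finitely many graphs $r=\vartheta(y)$. Each $\vartheta$ varies by a bounded factor on some ball $B(y,\rho)$, and $\vartheta(y)\not\asymp r$. So that ball, at height $r$, misses the exceptional set.

Repeat the derivation of (15) over $K\langle r\rangle$ for the states with $|\xi|=r$. Use $\Phi$ in place of $\hat\Phi$, and $s=r|\Phi_\xi^\perp|+\delta^3$, where $\perp$ denotes the component orthogonal to $\xi$. Only this component appears, because $|\xi|$ is fixed.

Transfer the resulting inequality to $r=r_\rho$. By (14), $\Phi_\xi^\perp\in\rho L^1$ there. We obtain one $Q=\nabla A_i\in K\langle r\rangle^d$ such that
$$Q(r_\rho)+v\in\rho L^1\quad\text{for arbitrarily small }\rho.\tag{16}$$

By (2), choose $P\in K^d$ with $Q_j-P_j\preceq\partial Q_j$. Near the cut, $\partial Q_j$ has constant sign and varies by a bounded factor on $[r/2,2r]$. Given a small $\rho$ satisfying (16), choose a smaller such $\tilde\rho$ with $r_{\tilde\rho}\notin[r_\rho/2,2r_\rho]$. Then
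$$Q_j(r_\rho)-P_j\preceq(\partial Q_j)(r_\rho)\preceq Q_j(r_\rho)-Q_j(r_{\tilde\rho})\in\rho L^1.$$
Thus $P+v\in\rho L^1$ for all $\rho$.

Finally, (11) gives $\partial_i(Q_j-P_j)\preceq(Q_j-P_j)/\rho_0$ for some $\rho_0\in\mathcal R$. At $r=r_\rho$, for a small $\rho$ satisfying (16), the right side is integrable. Since $\partial_iQ_j=\partial_jQ_i$, the last claim follows. ∎

Let $\Gamma=\chi_y^{\mathsf T}\chi_y$, which is bounded and has a bounded inverse. Define the $H$-definable vector field
$$W=-\Gamma^{-1}(P+\chi_y^{\mathsf T}\chi_t).$$
By Lemma 8,
$$y'-W(y)\in\rho L^1\quad\text{for all }\rho\in\mathcal R.\tag{17}$$

From now on, $Dg=\partial_tg+\nabla g\cdot W$ for $g\in K$. By (11) and (17), $\dot g-Dg\in gL^1$. Together with (12), this gives
$$Dg\in L^1\ \text{ if }g\preceq1,\qquad Dg/g-h^\dagger\in L^1\ \text{ if }g\sim h\in H\setminus\{0\}.\tag{18}$$

### C.4 Proof of the Capture Theorem

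We first show that the reduced equation is almost linear at small scales. Let $q\in K$ be the norm of the second derivative of $W$ in $y$.

**Lemma 9.** *$q\rho\in L^1$ for some $\rho\in\mathcal R$.*

*Proof.* Suppose not. Since $K$ is ordered, each integrable element of $K$ is $\prec$ each nonintegrable one.

For small $\rho$, (12) and (17) give $W-B_\rho\in\rho L^1$. By (11), $\tilde\rho\,|W_y-\rho^\dagger I|\in\rho L^1$ for some $\tilde\rho\in\mathcal R$. Since $q\tilde\rho\notin L^1$,
$$|W_y-\rho^\dagger I|\prec q\rho\quad\text{for small }\rho.\tag{19}$$
On the other hand, for each fixed $\kappa\in H$, (11) gives
$$q\rho\preceq|W_y-\kappa I|\quad\text{for small }\rho.\tag{20}$$

Since $H$ has finite type, the parameters of $W$ lie in a finitely generated Hardy subfield $H_0$. The field $K_0=H_0\langle y\rangle$ is finitely generated and closed under $D$. It contains $q$ and the entries of $W_y$.

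We claim that there is $\ell\in K_0$, $\ell\to\infty$, such that every $g\in K_0$ with $g\to0$ satisfies $|g|\le\ell^{-e}$ for some real $e>0$. Otherwise, there are arbitrarily long sequences $g_1,\dots,g_n$ in $K_0$, each tending to infinity, with $\log g_i\prec\log g_{i+1}$. By preparation and induction, every definable function of $g_1,\dots,g_i$ is bounded by a power of $g_i$. So $g_{i+1}$ is not such a function. This is impossible once $n$ exceeds the number of generators of $K_0$, which proves the claim.

Choose $\tau,\lambda\in H$ with $e^\tau\sim\ell$ and $\lambda\sim\tau'/q$. Since $\tau'\notin L^1$, (18) gives $D\ell/\ell\sim\tau'$. So $\lambda_0=D\ell/(\ell q)\in K_0$ satisfies $\lambda_0\sim\lambda$ and $D\lambda_0/\lambda_0-\lambda^\dagger\in L^1$.

By (20), $M=|W_y-\lambda^\dagger I|$ is not integrable. Hence
$$M\sim|W_y-(D\lambda_0/\lambda_0)I|\in K_0.$$
If $M/\tau'\to0$, the choice of $\ell$ would give $M\preceq\tau'\exp(-e\tau)\in L^1$ for some $e>0$. Therefore $M\succeq\tau'$.

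For small $\rho$, put $\zeta=\rho/\lambda\in H$. By (19) and (20), $|\zeta^\dagger|\sim M$. Thus
$$\zeta^\dagger\succeq\tau',\qquad\zeta^\dagger\succeq q\rho\sim\zeta\tau'.$$
The second relation says that $(1/\zeta)'$ is not integrable, so $\zeta\to0$. The first then gives $\zeta\preceq\exp(-e\tau)$ for some $e>0$. Hence $q\rho\sim\zeta\tau'$ is integrable, a contradiction. ∎

*Proof of Theorem 2.* The definition of $W$ says that $\chi_i\cdot(\chi_yW+\chi_t)=-P_i$. Applying $\partial_j$ gives
$$(\Gamma W_y)_{ij}=-\partial_jP_i-\chi_{ij}\cdot(\chi_yW+\chi_t)-\chi_i\cdot D\chi_j.$$
By Lemma 8 and (18), $\Gamma W_y$ is symmetric modulo $L^1$. The same is then true of $\Gamma^{1/2}W_y\Gamma^{-1/2}$.

Diagonalize the symmetric part of this last matrix by an orthogonal matrix $O$ over $K$, and put $T=O\Gamma^{1/2}$. Then
$$TW_yT^{-1}-\operatorname{diag}(\mu_i)\in L^1,\qquad\mu_i\in K.$$
Both $T$ and $T^{-1}$ are bounded, and $\dot T\in L^1$ by (12). For small $\rho_0$, the matrix $W_y$ varies by $O(q\rho_0)$ on $B(y,\rho_0)$, and this is integrable by Lemma 9.

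By (17) and Lemma 5, there is an exact solution $\tilde y'=W(\tilde y)$ with $\tilde y-y$ negligible. This solution is non-oscillating over $H$, so $\tilde y\in H^d$ by Lemma 3. Then $a=\chi(\tilde y)$ lies in $H^p$, and $x-a$ is negligible. We saw at the start of Section C.3 that no such $a$ exists. This contradiction proves the theorem. ∎

## D Stability Analysis

### D.1 Proof of Lemma 1

Let $\Lambda\ge1$ be a negative integer power of $h$ that bounds $\mathcal D$ and the Lipschitz constant of $F$ on $B(0,3/h)$. Put $\eta=h^3/\Lambda^2$. Let $S_j$ be the union of the strata of dimension at most $j$. It is closed, $S_{-1}=\emptyset$, and $S_p=\mathbb R^p$.

We choose time scales $\ell_j$ recursively, with $\ell_0\le\eta$ and $\ell_j\le\ell_{j-1}/2$, and put $d_j=\eta\ell_j$. Consider $z\in S_j$ with $|z|\le2/h$ and, if $j>0$, $\operatorname{dist}(z,S_{j-1})\ge d_{j-1}/2$. Let $\Pi$ be the projection onto the tangent space at $z$. We require that, for all $\theta$ and all $\tilde z\in S_j$ within $4\Lambda\ell_j$ of $z$,
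$$|\Pi g-\nabla F(z)|\le\eta\quad\text{for }g\in\mathcal D(\theta),\tag{21}$$
$$|(I-\Pi)(\tilde z-z)|+|F(\tilde z)-F(z)-\nabla F(z)\cdot(\tilde z-z)|\le\eta|\tilde z-z|.\tag{22}$$

These points $z$ form a compact subset of the $j$-dimensional strata. So a positive admissible radius exists, by the closed graph of $\mathcal D$, the projection property, and $C^1$ smoothness along strata. The supremum of the admissible radii, capped at $1$, is a positive definable function of $h$. Hence each $\ell_j$ can be taken to be an integer power of $h$ for small $h$. Choose $J$ with $h^J\le d_p$.

We partition the time interval in stages $j=0,\dots,p$. Before stage $j$, the curve is at distance at least $d_{j-1}$ from $S_{j-1}$ on all remaining intervals. Cut these intervals with a grid of mesh $\ell_j$. From each piece, remove the interval $[s_1,s_2]$ between the first and last times at which $\operatorname{dist}(x,S_j)\le d_j$, if there are such times. Stage $j$ has $O(1/(h\ell_j))$ pieces, and nothing remains after stage $p$.

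On a removed interval, let $z$ and $\tilde z$ be nearest points of $S_j$ to $x(s_1)$ and $x(s_2)$, and set $z(t)=z$. Inequality (21) controls the tangential displacement. Inequality (22) controls the normal displacement and the change in value. With $\tau=s_2-s_1$, they give
$$|x(s_2)-x(s_1)+\tau\nabla F(z)|+\big|F(x(s_2))-F(x(s_1))+\tau|\nabla F(z)|^2\big|\le C\eta\Lambda^2\ell_j.$$
These errors sum to $O(\eta\Lambda^2/h)=O(h^2)$. The two incomplete intervals at the ends of $[s,t]$ contribute $O(\Lambda^2\ell_0)=O(h^3)$. Finally, $|z-x|\le d_j+\Lambda\ell_j\le h$. ∎

### D.2 Proofs of Theorem 1 and Lemma 2

Put $\omega=ms$ and $\beta_0=\alpha/(1+\alpha)-(m+1)\omega$. Take $s>0$ so small that $J\omega<\beta_0$, and let $b\ge1-s$. Then $t_k\le\gamma k^s/s$, so $\mathcal S$ and $\mathcal E$ are disjoint.

Block $i$ consists of the indices with $2^i\le k+1<2^{i+1}$. Put
$$h_i=h_*2^{-\omega i},\qquad R_k=\frac{(k+1)^\omega}{4h_*}.$$
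Here $h_*\le\min(\bar h,1/\gamma)$ is small enough that $\sum h_i\le1$; we impose one more condition on it below. Block $i$ lasts for time at most $1/h_i$, and $R_k\le1/(2h_i)$ on it.

**The noise.** Let $g_k=\mathbb E[\dot f(\theta_k,X_{k+1})\mid\theta_k]\in\mathcal D(\theta_k)$, and define
$$\eta_k=(\dot f(\theta_k,X_{k+1})-g_k)\mathbf 1[|\theta_k|\le R_k],\qquad M_n=\sum_{k<n}(k+1)^{\beta_0}\gamma_k\eta_k.$$
We have $(b-\beta_0)(1+\alpha)-m\omega>1$. The von Bahr–Esseen and Doob inequalities therefore give $\mathbb E[(M^*)^{1+\alpha}]\le C\gamma^{1+\alpha}$, where $M^*=\sup_n|M_n|$.

By summation by parts, $\zeta_k=\sum_{j\ge k}\gamma_j\eta_j$ converges and $|\zeta_k|\le2M^*(k+1)^{-\beta_0}$. Let $\bar x$ interpolate the points $\theta_k-\zeta_k$ linearly at the times $t_k$. Whenever $|\theta_k|\le R_k$, we have on $(t_k,t_{k+1})$
$$\bar x'=-g_k,\qquad|\bar x-\theta_k|\le e_k:=C(M^*+\gamma)(k+1)^{-\beta_0}.$$

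Call $n$ *good* if $e_k\le h_i^J$ for all $k\ge n$, where $i$ is the block of $k$. Almost surely, all large $n$ are good. The index $0$ is good if $M^*+\gamma$ is smaller than a fixed constant.

**The energy bound.** Suppose that $n$ is good and
$$|\theta_n|\le(1+|\theta_0|)(n+1)^s.\tag{23}$$
If $|\theta_j|\le R_j$ for $n\le j<k$, then Lemma 1 applies on each block within $[t_n,t_k]$. Summing over these blocks gives
$$\int_{t_n}^{t_k}|\nabla F(z)|^2\le F(\bar x(t_n))-F_{l.b.}+1\le C(n+1)^{ms}.$$
By the Cauchy–Schwarz inequality,
$$|\theta_k|\le|\theta_n|+3+\big(C(n+1)^{ms}t_k\big)^{1/2}\le C_1(k+1)^\omega.$$
The constant $C_1$ does not depend on $h_*$, so we may require $h_*\le1/(4C_1)$. By induction, $|\theta_k|\le R_k$ for all $k\ge n$.

It follows that $\int^\infty|\nabla F(z)|^2<\infty$ and $|\theta_k|=O(\sqrt{t_k})$. Since $\sum h_i<\infty$, the values $F(\bar x(t))$ converge. So do the values $F(\theta_k)$, because $t_k^{m/2}e_k\to0$.

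**Proof of Theorem 1.** Outside $\mathcal E$, condition (23) holds for infinitely many $n$, and hence almost surely for a good one. This proves statements 1 and 3.

Condition (23) always holds for $n=0$, and the constants can be chosen uniformly for $\gamma\le1$. Markov's inequality for $M^*$ gives statement 2 for small $\gamma$. Enlarging $C$ gives it for all $\gamma$. ∎

**Proof of Lemma 2.** Decrease $s$ so that $(m+1)\omega<\varepsilon$. On $\mathcal S$, condition (23) holds for all large $n$, so $\bar x$ has the stated properties.

By Lemma 1 and $\sum h_i<\infty$, the quantity $\bar x(t)+\int_{t_n}^t\nabla F(z)$ has a limit $x_*$. Define
$$x(t)=x_*-\int_{t_n}^t\nabla F(z),\qquad c(t)=\lim_{u\to\infty}F(\bar x(u))+\int_t^\infty|\nabla F(z)|^2.$$
Summing the errors over the remaining blocks gives, on $[t_k,t_{k+1}]$,
$$|x-\bar x|+|z-\bar x|+|c-F(\bar x)|=O(k^{-\omega}).$$
Hence $|x-z|+|c-F(z)|=O(t^mk^{-\omega})$. For $b$ close enough to $1$, this is eventually at most $t^{-10N}$. The remaining bounds in (1) follow from $|x|=O(\sqrt t)$ and $N\ge m+2$. ∎
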